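# Optimal Distributionally Robust Learning from Replicated Labels via Band-Limited Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is accurate on average can fail on a minority of its inputs. Marginal distributionally robust optimization guards against this by minimizing the worst expected loss over all covariate subpopulations of mass at least $\alpha$. This objective depends on a conditional mean, so without structural assumptions it must be learned from replicated labels. Given $n$ covariates with $m$ labels each, existing learning methods average the replicates and incur a bias of order $m^{-1/2}$. We determine the minimax rate. For convex Lipschitz losses in arbitrary dimension, and for all $n$, $m$ and $\alpha\le 1/2$, it equals

$$\min\left\{1,\ \frac1{\sqrt{\alpha n}}+\frac{\log(e/\alpha)}{m}+\frac{\log(e/\alpha)}{\sqrt{m\log(e/\alpha+n/m)}}\right\}$$

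up to universal constants. Given enough covariates, $\Theta(\varepsilon^{-1}\log(1/\alpha))$ replicates are therefore necessary and sufficient for excess risk $\varepsilon$. One pass of stochastic gradient descent with signed weights attains the rate. We also find the minimax rates for selecting among finitely many arbitrary models and for evaluating a single model.

## 1 Introduction

Training populations are usually mixtures of groups whose identities are unknown and whose proportions change after deployment. Distributionally robust optimization (DRO) responds by minimizing the loss under the worst admissible reweighting of the data [DN21]. When only the covariates shift, the adversary should be allowed to select difficult inputs but not unlucky labels. Duchi, Hashimoto and Namkoong [DHN23] formalized this as *marginal DRO*.

Three features make the problem difficult. *(i) The relevant loss is unobserved.* The adversary ranks inputs by their conditional expected loss, and a label gives only a noisy measurement of it. *(ii) The objective is nonsmooth.* Its dual contains a hinge, which turns measurement noise into bias of the same order. *(iii) The relevant group is small.* Noise from the majority can hide a subpopulation of mass $\alpha$.

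One can avoid modeling the conditional loss by collecting $m$ independent labels for each of $n$ inputs, as when several annotators judge the same example. For a fixed model, [DHN23, Section 2.2] show that averaging the replicates estimates the robust risk with error $O(\alpha^{-1}\min\{m,n\}^{-1/2})$. General methods for nonsmooth nested objectives likewise use order $\varepsilon^{-2}$ replicates for accuracy $\varepsilon$ [HCH20, HZCH20]. Inputs are often plentiful while the number of labels per input is limited, which leads to the following question.

> *How many labels per input does robustness to covariate shift require, and how far can additional inputs substitute for them?*

**Our contributions.** We answer this question up to universal constants, with no assumptions on the covariate law or on the conditional law of the labels.

1. **The minimax rate of convex learning.** Theorem 4.1 gives matching bounds in $n$, $m$ and $\alpha$ jointly. The required number of replicates is of order $\varepsilon^{-1}\log(1/\alpha)$. Corollary 4.2 gives the price in covariates of working near this threshold.
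2. **Model selection and evaluation.** Theorem 4.3 gives the corresponding rates for arbitrary bounded losses. It shows that convex learning can be harder than evaluation by an unbounded factor.
3. **A single-pass algorithm.** We smooth the dual hinge with a band-limited kernel. The derivative of the smoothed hinge can be estimated almost without bias, even when the kernel is much narrower than the label noise. The estimates may be negative, but their mean gives a subgradient of a convex objective, up to an exponentially small error.

### 1.1 Related Work

**Worst-case subpopulations:** Besides replicates, [DHN23] study procedures that assume a smooth conditional risk, and [LNX21] evaluate robustness by fitting that risk within a model class. When the adversary reweights observed losses, the problem is ordinary conditional value at risk (CVaR) minimization. Its complexity is $\alpha^{-1}\varepsilon^{-2}$ up to logarithms [LCDS20], which corresponds to the first term of our rate.

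**Nested expectations:** Conditional stochastic optimization [HCH20, HZCH20] includes our objective. The lower bounds of [HZCH20] concern algorithms that use a prescribed biased gradient oracle, whereas ours concern every use of the data. Nested simulation obtains smaller bias under regularity conditions on the density of the conditional mean [GJ10, GH19]. We assume no such conditions.

**Binomial mixtures:** The closest statistical results are [TKV17, VKVK19]. They estimate the law of the biases of $n$ coins, each tossed $m$ times, at the optimal Wasserstein rate $1/m+1/\sqrt{m\log n}$, for $m$ up to roughly $n^{2/9}$. After randomly rounding the losses, this implies our *evaluation* upper bound for fixed $\alpha$ in that range of $m$. That route loses a factor $1/\alpha$, and extending it to learning by a covering argument introduces the dimension. To our knowledge, the learning and selection rates and the sharp dependence on $\alpha$ are new.

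**Techniques:** Estimating a nonsmooth functional through an approximation that has an unbiased estimator, and proving lower bounds by moment matching, follows [LNS99, CL11]. Band-limited kernels are standard in deconvolution [SC90], and ours is of Jackson type [DL93]. The Poisson product estimator of an exponential appears in [BPRF06]. We also use the telescoping argument for quantile tracking from [GC21].

## 2 Preliminaries

### 2.1 Notations

Throughout, $\alpha\in(0,1/2]$ and $a:=\log(e/\alpha)$, so that $1.69<a\le1/\alpha$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. We write $z_+=\max\{z,0\}$, $\mathrm i=\sqrt{-1}$, $\delta_x$ for a point mass, and $\mathrm{TV}$ for total variation distance. For $s>0$, define

$$\Delta(s):=\frac am+\frac{a}{\sqrt{m\log(e/\alpha+s)}}.$$

### 2.2 Conditional Value at Risk

**Definition 2.1 (CVaR).** For an integrable random variable $Z$,

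$$\mathsf C(Z):=\min_{\eta\in\mathbb R}\left\{\eta+\alpha^{-1}\mathbb E(Z-\eta)_+\right\}.\tag{2.1}$$

We use the following standard facts [RU02]. Every $q$ with $\Pr(Z>q)\le\alpha\le\Pr(Z\ge q)$ attains the minimum. For $c>0$, we have $\mathsf C(b+cZ)=b+c\,\mathsf C(Z)$. If $Z\in[0,1]$, then some minimizer lies in $[0,1]$, and

$$\mathsf C(Z)=\int_0^1\min\{1,\Pr(Z>x)/\alpha\}\,dx.\tag{2.2}$$

We write $\mathsf C_n(Z)$ for the CVaR of the empirical law of $n$ independent copies of $Z$.

## 3 Distributionally Robust Learning from Replicates

**Definition 3.1 (Replicated sample).** Let $P$ be a law on $\mathcal X\times\mathcal Y$. The learner observes $n$ independent groups $(X_i,Y_{i1},\dots,Y_{im})$. In each group $X_i\sim P_X$, and the labels are conditionally i.i.d. from $P(\cdot\mid X_i)$.

A *problem* consists of the spaces $\Theta,\mathcal X,\mathcal Y$ and a measurable loss $\ell:\Theta\times\mathcal X\times\mathcal Y\to[0,1]$, all known to the learner. Let $\mu_\theta(x)=\mathbb E[\ell(\theta;x,Y)\mid X=x]$. The worst-case subpopulation risk of [DHN23] is

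$$R_P(\theta):=\sup_{Q:\ dQ/dP_X\le1/\alpha}\mathbb E_Q\,\mu_\theta(X)=\mathsf C(\mu_\theta(X)).$$

The *plug-in* approach replaces $\mu_\theta(X)$ by the group average $\bar\ell_\theta=m^{-1}\sum_j\ell(\theta;X,Y_j)$. Its bias does not vanish as $n$ grows. For example, if the loss is a fair coin at every covariate, then $R_P(\theta)=1/2$ while $\mathsf C(\bar\ell_\theta)-1/2\gtrsim m^{-1/2}$.

**Definition 3.2 (Minimax risk).** The minimax excess risk of a class of problems is

$$\sup_{\text{problem}}\ \inf_{\hat\theta}\ \sup_P\ \Big[\mathbb E R_P(\hat\theta)-\min_{\theta\in\Theta}R_P(\theta)\Big],$$

where $\hat\theta$ ranges over all, possibly randomized, $\Theta$-valued functions of the sample.

## 4 Theoretical Results

We consider two classes of problems.

**Assumption 4.1 (Convex class).** The set $\Theta\subset\mathbb R^d$ is compact and convex with Euclidean diameter at most $1$, and $d$ is arbitrary. Each $\ell(\cdot;x,y)$ is convex, with a measurable choice of subgradients satisfying $\|\nabla\ell\|_2\le1$.

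**Assumption 4.2 (Finite class).** The set $\Theta$ has at most $M$ elements.

Let $\mathcal E_{\rm cvx}$ and $\mathcal E_{\rm sel}$ be the corresponding minimax excess risks. Let $\mathcal E_{\rm ev}$ be the analogous minimax value of $\mathbb E|\hat R-R_P(\theta)|$ for one given $\theta$.

**Remark.** For $G$-Lipschitz losses in $[0,B]$ on a domain of diameter $D$, rescaling multiplies the convex upper bound by $\max\{B,GD\}$. The lower bounds also cover learners that adaptively request at most $m$ labels per sampled covariate, since a full sample can simulate them.

### 4.1 Convex Learning Rates

**Theorem 4.1 (Minimax excess risk).** For all $n,m\ge1$ and $\alpha\in(0,1/2]$,

$$\mathcal E_{\rm cvx}\asymp\min\left\{1,\ \frac1{\sqrt{\alpha n}}+\Delta(n/m)\right\}.$$

Algorithm 1 attains the upper bound. The lower bound holds already for losses that are affine in $\theta$.

*Proof sketch.* Smoothing the hinge at bandwidth $T$ changes the risk by $O(a/T)$. For $T\le m/4$, the smoothed gradient has an estimator with negligible bias and second moment $O(\alpha^{-2})e^{O(T^2/m)}$. Optimizing $T$ gives the upper bound when $n/m$ is large. Otherwise plug-in weights suffice.

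For the lower bound, we construct two laws that share $k$ moments but whose upper $\alpha$-quantiles differ by order $a/k$. After rescaling by order $\sqrt{k/m}$, the $m$ labels of a covariate distinguish them only with exponentially small advantage. We place independent copies of this testing problem in as many coordinates as the domain allows. The full proofs are in Appendices C and D. ∎

Let $n^\star(\varepsilon,m)$ be the least $n$ for which $\mathcal E_{\rm cvx}\le\varepsilon$.

**Corollary 4.2 (Replicates versus covariates).** There are universal constants $c,C>0$ such that the following hold for $0<\varepsilon<c$.

1. If $m\le ca/\varepsilon$, then $n^\star=\infty$.
2. If $Ca/\varepsilon\le m\le ca/\varepsilon^2$, then $\log(n^\star/m)\asymp a^2/(m\varepsilon^2)$.
3. If $m\ge Ca/\varepsilon^2$, then $n^\star\asymp1/(\alpha\varepsilon^2)$.

Moreover, the least total number of labels is $\min_m m\,n^\star(\varepsilon,m)\asymp a/(\alpha\varepsilon^4)$.

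The proof is in Appendix E.

### 4.2 Selection and Evaluation Rates

**Theorem 4.3 (Arbitrary bounded losses).** Let $M\ge2$ and $\Lambda=\log(2M)$. For all $n,m\ge1$ and $\alpha\in(0,1/2]$,

$$\mathcal E_{\rm sel}\asymp\min\left\{1,\ \sqrt{\frac{\Lambda}{\alpha n}}+\Delta(n/\Lambda)\right\},\qquad
\mathcal E_{\rm ev}\asymp\min\left\{1,\ \frac1{\sqrt{\alpha n}}+\Delta(n)\right\}.$$

*Proof sketch.* We estimate the smoothed dual objective by integrating the estimated derivative. In the Fourier representation, the dual variable appears only in a factor that can be bounded deterministically, so no covering argument over it is needed. The lower bounds use order $\log M$ copies of the testing problem for selection and one copy for evaluation. The full proofs are in Appendices C and D. ∎

**Discussion.** The first term in each rate would remain even if $\mu_\theta(X_i)$ were observed exactly. The term $a/m$ is an identification error and persists with infinitely many covariates. The last term measures how much label noise can be removed by pooling across covariates.

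This last term separates learning from evaluation. For fixed $\alpha$ and $m\asymp n/\log n$, evaluation has rate $n^{-1/2}$, while convex learning has rate $\sqrt{\log n/(n\log\log n)}$.

## 5 Algorithms for Robust Learning from Replicates

### 5.1 Smoothed Weights

Fix a bandwidth $0<T\le m/4$ and let $J=\lceil a\rceil$. Let $\zeta$ have density proportional to $(\sin u/u)^{2J}$, and set

$$\xi=\frac{2J}{T}\zeta,\qquad h=\frac{2eJ}{T},\qquad K=e^{32T^2/m}.$$

Let $\varphi$ be the characteristic function of $\xi$. It is a rescaled B-spline. The smoothed hinge and its derivative are

$$H(z)=\mathbb E(z+\xi)_+,\qquad w(z)=H'(z)=\Pr(\xi\le z).$$

Suppose we observe i.i.d. losses $Z_1,\dots,Z_{m-1}\in[0,1]$ with mean $z$. To estimate $w(z-\eta)$, draw an independent $N\sim\mathrm{Poisson}(m/8)$ and define

$$\Pi(t)=\begin{cases}\prod_{j=1}^N\left(1+8\mathrm itZ_j/m\right),&N<m,\\ 1,&N\ge m,\end{cases}
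\qquad
\hat w(\eta)=\frac12+\frac1\pi\int_0^T\frac{\varphi(t)}{t}\operatorname{Im}\!\left[e^{-\mathrm it\eta}\Pi(t)\right]dt.\tag{5.1}$$

Each group uses its own independent $N$. Both algorithms below use the bandwidth

$$T=\min\left\{m/4,\ \sqrt{m\log s}/16\right\},\tag{5.2}$$

with $s$ as specified in the algorithm.

### 5.2 Convex Learning

**Algorithm 1 (Dual SGD with replicate weights).**

1. Set $s=n/m$. If $\log s\le8a$, use the *plug-in rule* with step size $\gamma=\sqrt{\alpha/n}$. Otherwise use the *smoothed rule* with $\gamma=\alpha/(K\sqrt n)$.
2. Choose any $\theta_1\in\Theta$ and set $\eta_1=0$.
3. For $i=1,\dots,n$, let $Z_j=\ell(\theta_i;X_i,Y_{ij})$ and compute a weight $W_i$ and a direction $v_i$.
   - Plug-in rule: $W_i=\mathbf 1\{m^{-1}\sum_jZ_j>\eta_i\}$ and $v_i=m^{-1}\sum_j\nabla\ell(\theta_i;X_i,Y_{ij})$.
   - Smoothed rule: $W_i=\hat w(\eta_i)$, computed from $Z_1,\dots,Z_{m-1}$, and $v_i=\nabla\ell(\theta_i;X_i,Y_{im})$.

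   Then set $G_i=(W_iv_i/\alpha,\ 1-W_i/\alpha)$, and let $(\theta_{i+1},\eta_{i+1})$ be the Euclidean projection of $(\theta_i,\eta_i)-\gamma G_i$ onto $\Theta\times[0,2]$.
4. Return $\hat\theta=n^{-1}\sum_{i\le n}\theta_i$.

A smoothed step needs fewer than $m$ loss values, one subgradient, one projection and a one-dimensional integral.

### 5.3 Selection and Evaluation

**Algorithm 2 (Dual risk estimation).**

1. Set $s=n/\log(2M)$, with $M=1$ for evaluation.
2. If $\log s\le8a$ or $m\ge s$, set $\hat R(\theta)=\mathsf C_n(\bar\ell_\theta)$.
3. Otherwise let $\hat w_{\theta,i}$ be (5.1) computed from the losses of $\theta$ on group $i$, and set
$$\hat F_\theta(\eta)=\eta+\frac1{\alpha n}\sum_{i=1}^n\int_\eta^2\hat w_{\theta,i}(u)\,du,\qquad \hat R(\theta)=\min_{\eta\in[0,2]}\hat F_\theta(\eta).$$
4. Clip each $\hat R(\theta)$ to $[0,1]$. For selection, return a minimizer of $\hat R$.

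## 6 Conclusion

We determined the minimax rates for learning, selection and evaluation under worst-case covariate subpopulations from replicated labels. The number of replicates need only be linear in $1/\varepsilon$, but using far fewer than $a/\varepsilon^2$ requires exponentially more covariates.

Our guarantees are in expectation, and we have not optimized the constants. Natural next questions are the rate for strongly convex losses, the rates for other ambiguity sets, and the optimal total label budget when replicates are allocated adaptively.

# Appendix

## A Auxiliary Technical Tools

**Lemma A.1 ([Zin03]; projected gradient inequality).** Let $\mathcal U$ be closed and convex, let $u_1\in\mathcal U$, and let $u_{i+1}=\mathrm{Proj}_{\mathcal U}(u_i-\gamma G_i)$ for arbitrary vectors $G_i$. For every $u\in\mathcal U$,

$$\sum_{i=1}^n\langle G_i,u_i-u\rangle\le\frac{\|u_1-u\|^2}{2\gamma}+\frac\gamma2\sum_{i=1}^n\|G_i\|^2.$$

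**Lemma A.2 ([BLM13, Chapter 2]; Bernstein maximal inequality).** For each of at most $M$ indices $\theta$, let $Z_{\theta,1},\dots,Z_{\theta,n}$ be independent, centered, real or complex variables with $\mathbb E|Z_{\theta,i}|^2\le v^2$ and $|Z_{\theta,i}|\le b$. With $s=n/\log(2M)$,

$$\mathbb E\max_\theta\Big|\frac1n\sum_iZ_{\theta,i}\Big|\lesssim\frac v{\sqrt s}+\frac bs.$$

**Lemma A.3 ([DL93, Chapter 4]; Bernstein's derivative inequality).** A trigonometric polynomial $f$ of degree at most $k$ satisfies $\|f^{(p)}\|_\infty\le k^p\|f\|_\infty$.

**Lemma A.4 ([Tsy09, Chapter 2]; Assouad's lemma).** Suppose the laws $(\mathbb P_\sigma)_{\sigma\in\{\pm1\}^d}$ satisfy $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le\tau$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. For every $g>0$ and every estimator $\hat\theta\in\mathbb R^d$,

$$2^{-d}\sum_\sigma\mathbb E_\sigma\|\hat\theta-g\sigma/2\|_1\ge dg(1-\tau)/2.$$

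**Lemma A.5 (Empirical CVaR).** Let $Z_\theta\in[0,1]$ for at most $M$ indices $\theta$, and let $s=n/\log(2M)\ge1/\alpha$. Then

$$\mathbb E\max_\theta|\mathsf C_n(Z_\theta)-\mathsf C(Z_\theta)|\lesssim(\alpha s)^{-1/2}.$$

*Proof.* Fix $x\in[0,1]$. Let $S_\theta=\Pr(Z_\theta>x)$, and let $\hat S_\theta$ be its empirical version. If $S_\theta\le\alpha$, put $\tilde S_\theta=\hat S_\theta$. Otherwise form $\tilde S_\theta$ by multiplying each indicator in $\hat S_\theta$ by an independent Bernoulli$(\alpha/S_\theta)$ variable. In both cases $\tilde S_\theta$ is an average of Bernoulli variables with mean at most $\alpha$, and

$$|\min\{\alpha,\hat S_\theta\}-\min\{\alpha,S_\theta\}|\le|\tilde S_\theta-\mathbb E\tilde S_\theta|.$$

In the second case this holds because the left side is $(\alpha-\hat S_\theta)_+\le(\alpha-\tilde S_\theta)_+$. By Lemma A.2, the expected maximum over $\theta$ is $\lesssim\sqrt{\alpha/s}+1/s\le2\sqrt{\alpha/s}$. Divide by $\alpha$ and integrate over $x$ using (2.2). ∎

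## B Proofs of the Properties of the Smoothed Weights

### B.1 Approximation Error

**Lemma B.1 (Adding centered noise).** Let $Z\in[0,1]$. Suppose $\mathbb E[U\mid Z]=0$ and $\mathbb E(U-b)_+\le\alpha b$ for some $b\in(0,1]$. Then

$$\mathsf C(Z)\le\min_{\eta\in[0,2]}\left\{\eta+\alpha^{-1}\mathbb E(Z+U-\eta)_+\right\}\le\mathsf C(Z)+2b.$$

*Proof.* The first inequality follows from the conditional Jensen inequality at each $\eta$. For the second, let $q\in[0,1]$ minimize (2.1), take $\eta=q+b$, and use $(Z+U-q-b)_+\le(Z-q)_++(U-b)_+$. ∎

The tail condition holds for the plug-in noise $U=\bar\ell_\theta-\mu_\theta(X)$ with $b=h_0:=\sqrt{a/m}$. Indeed, Hoeffding's inequality conditional on $X$ gives

$$\mathbb E(U-h_0)_+\le\int_{h_0}^\infty e^{-2mx^2}dx\le\frac{e^{-2a}}{4mh_0}=\frac{e^{-2a}h_0}{4a}\le\alpha h_0.\tag{B.1}$$

**Lemma B.2 (The kernel).** We have $\mathbb E\xi=0$, $\mathbb E(\xi-h)_+\le\alpha h$ and $h\le9a/T$. Moreover,

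$$w(z)=\frac12+\frac1\pi\int_0^T\varphi(t)\frac{\sin(tz)}t\,dt.\tag{B.2}$$

*Proof.* Since $J\ge2$, the variable $\zeta$ is integrable, and it is symmetric. For $|u|\le J^{-1/2}$, we have $(\sin u/u)^{2J}\ge(1-\frac1{6J})^{2J}\ge\frac23$. The normalizing integral is therefore at least $J^{-1/2}$, so the density of $\zeta$ is at most $\sqrt J\,|u|^{-2J}$. Hence

$$\mathbb E(\zeta-e)_+\le\sqrt J\int_e^\infty u^{1-2J}du=\frac{\sqrt J}{2J-2}e^{2-2J}\le e^{2-2a}\le\alpha.$$

Multiplying by $2J/T$ gives the tail bound. The bound on $h$ follows from $J\le a+1\le1.6a$.

The function $(\sin u/u)^{2J}$ is the characteristic function of a sum of $2J$ independent uniform variables on $[-1,1]$. By Fourier inversion, the characteristic function of $\zeta$ vanishes outside $[-2J,2J]$. Thus $\varphi$ is real, even and supported on $[-T,T]$, and $\xi$ has density $\pi^{-1}\int_0^T\varphi(t)\cos(tx)\,dt$. Integrating from $0$ to $z$ proves (B.2). ∎

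### B.2 Bias and Variance

**Lemma B.3 (Poisson products).** Let $m\ge8$ and $0\le t\le T\le m/4$. Let the $Z_j\in[0,1]$ be i.i.d. with mean $z$, and put $D(t)=\Pi(t)-e^{\mathrm itz}$. Then

$$|\mathbb ED(t)|\le2te^{-m/4},\qquad \mathbb E|D(t)|^2\le\frac{9t^2}me^{8t^2/m},\qquad |D(t)|\le9K\min\{t,1\}.$$

Consequently, for every $\eta$,

$$|\mathbb E\hat w(\eta)-w(z-\eta)|\le me^{-m/4},\qquad \mathbb E\hat w(\eta)^2\le4K^2.\tag{B.3}$$

*Proof.* Extend $(Z_j)$ to an infinite i.i.d. sequence, and let $\Pi^\circ=\prod_{j\le N}(1+8\mathrm itZ_j/m)$ be the untruncated product. The identity $\mathbb Ex^N=e^{m(x-1)/8}$ gives

$$\mathbb E\Pi^\circ=e^{\mathrm itz},\qquad \mathbb E|\Pi^\circ|^2=e^{8t^2\mathbb EZ_1^2/m}.$$

Therefore

$$\mathbb E|\Pi^\circ-e^{\mathrm itz}|^2\le e^{8t^2/m}-1\le\frac{8t^2}me^{8t^2/m}.$$

Since $|1-e^{\mathrm itz}|\le t$ and $m\ge8$, we also get $\mathbb E|\Pi^\circ-1|^2\le2t^2e^{8t^2/m}$. The Poisson Chernoff bound gives $\Pr(N\ge m)\le(e/8)^m\le e^{-m}$. By Cauchy–Schwarz and $t\le m/4$,

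$$|\mathbb ED(t)|=\big|\mathbb E[(1-\Pi^\circ)\mathbf 1\{N\ge m\}]\big|\le\sqrt2\,te^{4t^2/m-m/2}\le2te^{-m/4}.$$

The second bound follows from $\mathbb E|D(t)|^2\le\mathbb E|\Pi^\circ-e^{\mathrm itz}|^2+t^2e^{-m}$.

Every partial product in $\Pi(t)$ has modulus at most $(1+64t^2/m^2)^{m/2}\le K$. Thus $|D(t)|\le2K$, and telescoping gives $|\Pi(t)-1|\le8tK$. This proves the third bound.

Finally, (5.1) and (B.2) give

$$\hat w(\eta)-w(z-\eta)=\frac1\pi\int_0^T\frac{\varphi(t)}t\operatorname{Im}\!\left[e^{-\mathrm it\eta}D(t)\right]dt.\tag{B.4}$$

Since $|\varphi|\le1$, the mean of (B.4) has absolute value at most $(2T/\pi)e^{-m/4}\le me^{-m/4}$. By Minkowski's inequality, its $L^2$ norm is at most $(T/\sqrt m)e^{4T^2/m}\le e^{5T^2/m}\le K$. As $0\le w\le1\le K$, (B.3) follows. ∎

## C Proofs of the Upper Bounds

### C.1 Consequences of the Tuning

Let $L=\log(e/\alpha+s)$. If $\log s\le8a$, then $L\le9a$, so

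$$h_0=\sqrt{a/m}\le3\Delta(s).\tag{C.1}$$

If $\log s>8a$, then $L\le2\log s$ and $1/\alpha\le s^{1/8}$, and (5.2) gives $K\le s^{1/8}$. Hence

$$h\lesssim\Delta(s),\qquad \frac K\alpha\le s^{1/4},\qquad \frac{s^{-1/4}\log(es)}{\sqrt m}\lesssim\Delta(s).\tag{C.2}$$

All errors are at most $1$, so in this second case we may assume $h\le1$. Then $T\ge2eJ\ge5a$ and $m\ge20a$. Thus Lemma B.3 applies, and

$$\alpha^{-1}me^{-m/4}\le me^{-m/5}\lesssim1/m\le\Delta(s).\tag{C.3}$$

### C.2 Upper Bound in Theorem 4.1

Here $s=n/m$. Write $u_i=(\theta_i,\eta_i)$. The set $\mathcal U=\Theta\times[0,2]$ has squared diameter at most $5$.

**Plug-in rule.** By (C.1), we may assume $h_0\le1$ and $\alpha n\ge1$, since the claim is otherwise trivial. The function

$$F(\theta,\eta)=\eta+\alpha^{-1}\mathbb E(\bar\ell_\theta-\eta)_+$$

is convex, and the mean of $G_i$ given the past is a subgradient of $F$ at $u_i$. By Lemma B.1 and (B.1), $R_P(\theta)\le F(\theta,\eta)$ on $\mathcal U$ and $\min_{\mathcal U}F\le\min R_P+2h_0$.

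The coordinate $\eta_i$ increases only when $W_i=1$, which forces $\eta_i<1$. The increase is at most $\gamma/\alpha\le1$. The projection therefore never lowers this coordinate, and

$$\eta_{i+1}\ge\eta_i+\gamma(W_i/\alpha-1).$$

Summing gives $\sum_iW_i/\alpha\le n+2/\gamma\le3n$. Since $W_i\in\{0,1\}$,

$$\sum_i\|G_i\|^2\le\sum_i(1+2W_i/\alpha^2)\le7n/\alpha.$$

Lemma A.1 and convexity now yield

$$\mathbb ER_P(\hat\theta)-\min R_P\le2h_0+\frac5{2\gamma n}+\frac{7\gamma}{2\alpha}=2h_0+\frac6{\sqrt{\alpha n}}.$$

The claim follows from (C.1).

**Smoothed rule.** Let

$$F(\theta,\eta)=\eta+\alpha^{-1}\mathbb EH(\mu_\theta(X)-\eta).$$

This function is convex because $H$ is convex and nondecreasing. By Lemmas B.1 and B.2, applied with $\xi$ independent of $X$, we have $R_P(\theta)\le F(\theta,\eta)$ on $\mathcal U$ and $\min_{\mathcal U}F\le\min R_P+2h$.

Condition on the past. The vector $v(x)=\mathbb E[v_i\mid X_i=x]$ is a subgradient of $\theta\mapsto\mu_\theta(x)$ at $\theta_i$. Since $w\ge0$,

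$$\bar G_i=(0,1)+\alpha^{-1}\mathbb E\big[w(\mu_{\theta_i}(X)-\eta_i)\,(v(X),-1)\big]$$

is a subgradient of $F$ at $u_i$. Given $X_i$, the variables $W_i$ and $v_i$ are independent because they use disjoint labels. By (B.3),

$$\|\mathbb E[G_i\mid\text{past}]-\bar G_i\|\le\sqrt2\,\alpha^{-1}me^{-m/4},\qquad
(\mathbb E\|G_i\|^2)^{1/2}\le1+2\sqrt2K/\alpha\le4K/\alpha.$$

Lemma A.1 with $\gamma=\alpha/(K\sqrt n)$ gives

$$\mathbb ER_P(\hat\theta)-\min R_P\le2h+\frac{11K}{\alpha\sqrt n}+\sqrt{10}\,\alpha^{-1}me^{-m/4}.$$

Since $n=sm$, we have $K/(\alpha\sqrt n)\le s^{-1/4}/\sqrt m$. By (C.2) and (C.3), all three terms are $\lesssim\Delta(s)$. ∎

### C.3 Upper Bounds in Theorem 4.3

Let $M\ge1$ and $s=n/\log(2M)$. We prove

$$\mathbb E\max_\theta|\hat R(\theta)-R_P(\theta)|\lesssim(\alpha s)^{-1/2}+\Delta(s).\tag{C.4}$$

Taking $M=1$ gives the evaluation bound. The selection bound follows because the excess risk of a minimizer of $\hat R$ is at most twice the uniform error. We may assume $\alpha s\ge1$. Clipping can only reduce the error, so we analyze the unclipped estimates.

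**Case 1: $\log s\le8a$ or $m\ge s$.** In the first situation $h_0\le3\Delta(s)$. In the second, $h_0\le\sqrt{a/s}\le(\alpha s)^{-1/2}$. We may therefore assume $h_0\le1$. Lemma B.1 and (B.1) give $|\mathsf C(\bar\ell_\theta)-R_P(\theta)|\le2h_0$, and Lemma A.5 proves (C.4).

**Case 2: $\log s>8a$ and $m<s$.** Write $z_{\theta,i}=\mu_\theta(X_i)$. Replacing $\hat w_{\theta,i}(u)$ by $w(z_{\theta,i}-u)$ in $\hat F_\theta$ gives

$$F^\circ_\theta(\eta)=\eta+\frac1{\alpha n}\sum_i\big[H(z_{\theta,i}-\eta)-H(z_{\theta,i}-2)\big].$$

As $h\le1$, we have $0\le H(z_{\theta,i}-2)\le H(-h)\le\alpha h$. Applying Lemma B.1 to the empirical law of $(z_{\theta,i})_i$ gives

$$\Big|\min_{\eta\in[0,2]}F^\circ_\theta(\eta)-\mathsf C_n(\mu_\theta(X))\Big|\le2h.\tag{C.5}$$

Let $\bar D_\theta(t)=n^{-1}\sum_i(\Pi_{\theta,i}(t)-e^{\mathrm itz_{\theta,i}})$, where $\Pi_{\theta,i}$ is the product in (5.1) for model $\theta$ and group $i$. The summands are i.i.d., and Lemma B.3 applies to each conditionally on $X_i$. Centering them and using Lemma A.2,

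$$\mathbb E\max_\theta|\bar D_\theta(t)|\lesssim te^{-m/4}+\frac{tK}{\sqrt{ms}}+\frac{K\min\{t,1\}}s.$$

For every $\eta\in[0,2]$, we have $|\int_\eta^2e^{-\mathrm itu}du|\le2\min\{1,1/t\}$. Integrating (B.4) therefore yields

$$\begin{aligned}
\mathbb E\max_\theta\sup_{\eta\in[0,2]}|\hat F_\theta(\eta)-F_\theta^\circ(\eta)|
&\lesssim\frac1\alpha\int_0^T\frac{\min\{1,1/t\}}t\,\mathbb E\max_\theta|\bar D_\theta(t)|\,dt\\
&\lesssim\frac{\log(eT)}\alpha\left(e^{-m/4}+\frac K{\sqrt{ms}}\right)+\frac K{\alpha s}.
\end{aligned}$$

Since $1\le T\le m<s$, (C.2) and (C.3) bound this by a constant times $\Delta(s)+s^{-3/4}$. Combining with (C.5) and Lemma A.5 proves (C.4). ∎

## D Proofs of the Lower Bounds

### D.1 Matching Moments with Separated Quantiles

Call probability laws $\pi_+,\pi_-$ on $[-1,1]$ **$g$-separated** if, with $q_+=g>0$ and $q_-=0$,

$$\pi_\pm(\{q_\pm\})\ge\tfrac32\alpha,\qquad \pi_\pm((q_\pm,1])\le\tfrac12\alpha,\qquad \pi_+((0,1])\le2\alpha.$$

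Define $\psi_\pm(t)=t+\alpha^{-1}\mathbb E_{B\sim\pi_\pm}(B-t)_+$. Its derivative is $1-\pi_\pm(B>t)/\alpha$ almost everywhere. This is at most $-1/2$ to the left of $q_\pm$ and at least $1/2$ to the right. Hence

$$\psi_\pm(t)\ge\psi_\pm(q_\pm)+\tfrac12|t-q_\pm|\qquad\text{for all }t\in\mathbb R.\tag{D.1}$$

The next lemma is the source of the factor $\log(1/\alpha)$. Extrapolating a polynomial by $p$ grid steps needs weights exponential in $p$, and the majority of the population has enough mass to carry them when $p\asymp a$.

**Lemma D.1.** For every integer $k\ge a$, there is a $g_0$-separated pair with equal moments up to order $k$, where $a/(20k)\le g_0\le a/(4k)$.

*Proof.* Let $p=1+\lfloor\log_8(1/(2\alpha))\rfloor$. Then $a/4\le p\le a$ and $8^{p-1}\le1/(2\alpha)$. Take nodes $x_j=-j/(4k)$ for $0\le j<p$ and the target point $x_*=p/(4k)\le1/4$. Set $g_0=\sin x_*\in[p/(5k),p/(4k)]$.

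Let $f$ be a real polynomial of degree at most $k$, and let $\|f\|$ be its supremum norm on $[-1,1]$. The function $f(\sin x)$ is a trigonometric polynomial of degree at most $k$. Lagrange interpolation at the nodes gives

$$f(g_0)=\sum_{j=0}^{p-1}c_jf(\sin x_j)+\mathrm{Rem}(f),\qquad c_j=\prod_{0\le l<p,\ l\ne j}\frac{p+l}{l-j}.$$

The interpolation remainder formula, Lemma A.3 and $\binom{2p-1}p\le4^{p-1}$ imply

$$|\mathrm{Rem}(f)|\le\frac{k^p\|f\|}{p!}\prod_{l=0}^{p-1}\frac{p+l}{4k}=\binom{2p-1}p4^{-p}\|f\|\le\frac{\|f\|}4.$$

Also $c_0\ge1$ and $|c_j|\le\binom{2p-1}p\binom{p-1}j$, so $\sum_j|c_j|\le8^{p-1}$.

By the Hahn–Banach and Riesz representation theorems, the linear functional $\mathrm{Rem}$ is integration against a signed measure $\rho$ on $[-1,1]$ with $|\rho|([-1,1])\le1/4$. Let $\kappa=\sum_jc_j\delta_{\sin x_j}$, which is supported on $[-1,0]$. In terms of Jordan decompositions, the positive measures

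$$A_+=\delta_{g_0}+\kappa^-+\rho^-,\qquad A_-=\kappa^++\rho^+$$

have equal moments of orders $0,\dots,k$. Their common mass is at most $8^{p-1}+1/4\le5/(8\alpha)$.

Define $\pi_\pm$ as $\frac32\alpha A_\pm$ plus a common atom at $-1$ that brings the total mass to one. The atom at $q_\pm$ has mass at least $\frac32\alpha$, where for $\pi_-$ we use $c_0\ge1$. Only $\rho$ contributes mass above $q_\pm$, and it contributes at most $\frac38\alpha$. Finally, $\pi_+((0,1])\le\frac32\alpha+\frac38\alpha\le2\alpha$. ∎

Given $\pi_\pm$, define laws $Q_\pm$ on $\{\pm1\}^m$ by drawing $B\sim\pi_\pm$ and then $m$ independent signs with mean $B$.

**Lemma D.2.** Let $s>0$ and $L=\log(e/\alpha+s)$. There is a $g$-separated pair such that

$$\min\{1,\Delta(s)\}\lesssim g\le\min\{1/4,\sqrt{L/m}\},\qquad \mathrm{TV}(Q_+,Q_-)\le e^{-3L}.$$

*Proof.* Relative to the uniform law, $Q_\pm$ has density

$$\mathbb E_{\pi_\pm}\prod_{j=1}^m(1+By_j)=\sum_{S\subseteq[m]}\mathbb E_{\pi_\pm}[B^{|S|}]\prod_{j\in S}y_j.$$

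Suppose the two priors are supported on $[-r,r]$ and share their first $k$ moments. Cauchy–Schwarz and orthonormality of the monomials give

$$\mathrm{TV}(Q_+,Q_-)^2\le\sum_{k<j\le m}\binom mjr^{2j}.\tag{D.2}$$

If $L\ge m$, apply Lemma D.1 with $k=\max\{m,\lceil a\rceil\}$. Then (D.2) is zero and $\frac1{40}\min\{1,a/m\}\le g\le\frac14$. In this case $\Delta(s)\le2a/m$, so the claim holds.

If $L<m$, apply Lemma D.1 with $k=\lceil L\rceil\in[a,m]$, and rescale both laws by $r=\sqrt{k/m}/40$. The resulting pair is $g$-separated with

$$\frac a{800\sqrt{km}}\le g\le\frac a{160\sqrt{km}}.$$

The bounds on $g$ follow from $a\le L\le k\le2L$ and $\Delta(s)\le2a/\sqrt{mL}$. For $j>k$,

$$\binom mjr^{2j}\le(emr^2/j)^j\le(e/1600)^j\le e^{-6j}.$$

Thus (D.2) is at most $e^{-6k}\le e^{-6L}$. ∎

### D.2 Embedding into a Learning Problem

**Lemma D.3.** Let $\pi_\pm$ be $g$-separated, and suppose $n\,\mathrm{TV}(Q_+,Q_-)/d\le1/2$. Let $\Theta$ be a compact set with $\{\pm g/2\}^d\subseteq\Theta\subseteq[-1,1]^d$. On $\mathcal X=[d]\times\{\pm1\}\times\mathbb N$ and $\mathcal Y=\{\pm1\}$, take

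$$\ell(\theta;(j,\nu,v),y)=\frac12+\frac{y-\nu\theta_j}4.$$

Then every learner has worst-case expected excess risk at least $g/32$.

*Proof.* **The distributions.** Fix $\sigma\in\{\pm1\}^d$ and an integer $V$. Draw a table of independent entries $b(j,\nu,v)\sim\pi_{\nu\sigma_j}$ for $v\le V$. The table determines a law $P$ under which $X$ is uniform on $[d]\times\{\pm1\}\times[V]$ and $\mathbb E[Y\mid X]=b(X)$. It suffices to bound the excess risk from below on average over $\sigma$ and the table, as $V\to\infty$.

**The risk.** For each $(j,\nu)$, the Glivenko–Cantelli theorem and boundedness show that $V^{-1}\sum_v(b(j,\nu,v)-t)_+$ converges to its mean, uniformly in $t$. By (2.1), $\mathbb E\sup_\theta|R_P(\theta)-R_\sigma(\theta)|\to0$, where

$$R_\sigma(\theta)=\frac12+\min_\eta\frac1{8d}\sum_{j=1}^d\big[\psi_+(\eta+\sigma_j\theta_j)+\psi_-(\eta-\sigma_j\theta_j)\big].$$

By (D.1), the $j$th bracket exceeds $\psi_+(g)+\psi_-(0)$ by at least

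$$\tfrac12|\eta+\sigma_j\theta_j-g|+\tfrac12|\eta-\sigma_j\theta_j|\ge|\theta_j-g\sigma_j/2|.$$

At $\theta=g\sigma/2$ and $\eta=g/2$, every bracket equals $\psi_+(g)+\psi_-(0)$. Therefore

$$R_\sigma(\theta)-R_\sigma(g\sigma/2)\ge\frac1{8d}\|\theta-g\sigma/2\|_1.\tag{D.3}$$

**The sample.** Let $\mathbb P_\sigma$ be the law of the sample, averaged over the table. When the $n$ covariates are distinct, their table entries are independent. Hence $\mathbb P_\sigma$ is within $n^2/V$ in total variation of the product law in which a covariate $(j,\nu,v)$ receives fresh labels from $Q_{\nu\sigma_j}$.

Flipping one coordinate of $\sigma$ changes each factor of this product law by $\mathrm{TV}(Q_+,Q_-)/d$. Lemma A.4 thus applies with $\tau=1/2+2n^2/V$. Combining it with (D.3) and letting $V\to\infty$ gives $g/32$. ∎

### D.3 The Replication Terms

In each case we use the pair from Lemma D.2. Recall that $s\le e^L$ and $L\ge a>1.69$.

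**Convex learning.** Take $s=n/m$ and $d=\lfloor g^{-2}\rfloor\ge1/(2g^2)$. Let $\Theta$ be the Euclidean ball of radius $1/2$. It contains $\{\pm g/2\}^d$, and Assumption 4.1 holds. Moreover,

$$n\,\mathrm{TV}(Q_+,Q_-)/d\le2ng^2e^{-3L}\le2sLe^{-3L}\le2Le^{-2L}\le1/2.$$

Lemma D.3 gives $\mathcal E_{\rm cvx}\gtrsim\min\{1,\Delta(n/m)\}$.

**Selection.** Take $s=n/\Lambda$, $d=\lfloor\log_2M\rfloor$ and $\Theta=\{\pm g/2\}^d$. Since $\Lambda\le3d$, we have $n\,\mathrm{TV}(Q_+,Q_-)/d\le3e^{-2L}\le1/2$. Lemma D.3 gives $\mathcal E_{\rm sel}\gtrsim\min\{1,\Delta(n/\Lambda)\}$.

**Evaluation.** Take $s=n$. On $(0,g)$, the derivative of $\psi_+-\psi_-$ is at most $-1$ almost everywhere. So some $t_0\in\{0,g\}$ satisfies $|\psi_+(t_0)-\psi_-(t_0)|\ge g/2$.

Let $\pi'_\pm=(\pi_\pm+\delta_{t_0})/2$. Each of these laws has mass at most $\alpha$ above $t_0$ and mass at least $1/2\ge\alpha$ at $t_0$. Thus $t_0$ minimizes (2.1) for both, and their CVaRs are $(t_0+\psi_\pm(t_0))/2$. These differ by at least $g/4$.

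Let $X$ be uniform on $[V]$, draw the conditional means of $Y\in\{\pm1\}$ independently from $\pi'_\pm$, and use the loss $(1+y)/2$. As in Lemma D.3, the robust risks converge as $V\to\infty$, here to two values at least $g/8$ apart. The two sample laws are within $ne^{-3L}/2+2n^2/V\le1/2+o(1)$ in total variation. Lemma A.4 with $d=1$, after a translation, gives $\mathcal E_{\rm ev}\ge g/32\gtrsim\min\{1,\Delta(n)\}$.

### D.4 The Sampling Terms

This is a standard biased-coin argument in which the labels play no role. Let $\mathcal X=\{0\}\cup([d]\times\{\pm1\})$ and $\beta=\min\{1/2,\sqrt{d/(6\alpha n)}\}$. Define

$$P_\sigma(0)=1-\alpha,\qquad P_\sigma(j,\nu)=\frac{\alpha(1+\nu\sigma_j\beta)}{2d}.$$

For $\theta\in[-1/2,1/2]^d$, let the loss be $0$ at $x=0$ and $1/2-\nu\theta_j$ at $x=(j,\nu)$. The event $X\ne0$ is a worst subpopulation, so

$$R_{P_\sigma}(\theta)=\frac12-\frac\beta d\langle\sigma,\theta\rangle,\qquad R_{P_\sigma}(\theta)-R_{P_\sigma}(\sigma/2)=\frac\beta d\|\theta-\sigma/2\|_1.$$

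Laws that differ in one coordinate of $\sigma$ have Kullback–Leibler divergence $\frac{\alpha\beta}d\log\frac{1+\beta}{1-\beta}\le3\alpha\beta^2/d$. By Pinsker's inequality, their $n$-fold products are within $1/2$ in total variation. Lemma A.4 gives expected excess risk at least $\beta/4$.

For convex learning, take $d=1$ and $\Theta=[-1/2,1/2]$. For selection, take $d=\lfloor\log_2M\rfloor$ and $\Theta=\{\pm1/2\}^d$. For evaluation, take $d=1$ and $\theta=1/2$. The two risks then differ by $\beta$, so the error is again at least $\beta/4$.

The larger of the bounds in D.3 and D.4 is at least half their sum. This completes the proofs of Theorems 4.1 and 4.3. ∎

## E Proof of Corollary 4.2

Put $x=a^2/(m\varepsilon^2)$. By Theorem 4.1, there are universal constants $0<A_0\le1\le A_1$ such that, for all sufficiently small $\varepsilon$, the conditions

$$n\ge\frac{A^2}{\alpha\varepsilon^2},\qquad m\ge\frac{Aa}\varepsilon,\qquad e^a+\frac nm\ge e^{A^2x}$$

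are necessary for $\mathcal E_{\rm cvx}\le\varepsilon$ when $A=A_0$, and sufficient when $A=A_1$.

Part 1 follows from the second condition. If $m\ge A_1^2a/\varepsilon^2$, the second and third conditions hold automatically, which proves part 3.

Now suppose $m\le ca/\varepsilon^2$, so that $x\ge a/c$. For small $c$, the third necessary condition gives

$$n/m\ge\tfrac12e^{A_0^2x}.\tag{E.1}$$

Also $1/(\alpha\varepsilon^2)\le mxe^a\le me^{2x}$. So if $m\ge A_1a/\varepsilon$, all the sufficient conditions hold with $n=\lceil me^{C'x}\rceil$ for a universal $C'$. This proves part 2.

For the label budget, part 3 gives the upper bound. If $m>ca/\varepsilon^2$, the first necessary condition gives $nm\gtrsim a/(\alpha\varepsilon^4)$. Otherwise, taking $c\le A_0^2/2$, (E.1) gives

$$nm\ge\frac{a^4e^{A_0^2x}}{2x^2\varepsilon^4}\gtrsim\frac{a\,e^{A_0^2x/2}}{\varepsilon^4}\ge\frac a{\alpha\varepsilon^4}.\qquad∎$$
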